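# Nearly Tight Log-Squared Bounds for Online 2D Attention at Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax attention with 2-dimensional heads can be decoded in polylogarithmic time at any key and query norms: at inverse-polynomial error, Tzamos, Zheng and Jacob (2026) spend $O(\log^5 N)$ real operations on each of $N$ tokens. We show that the best possible exponent is two, at this error and for floating-point inputs whose mantissas and exponents have $O(\log N)$ bits. First, we give a deterministic word-RAM algorithm with amortized time $(\log N)^{2+o(1)}$ per token. Second, we prove an unconditional lower bound of $\Omega((\log N/\log\log N)^2)$, using coordinates of exponentially large range. It allows randomization and amortization. It holds in the cell-probe model, and also with real-valued memory if the attention values are processed only by arithmetic and comparisons. Third, we show that magnitudes matter: for bounded keys and queries, amortized time $(\log N)^{1+o(1)}$ suffices. Even there, $\Omega((\log N/\log\log N)^{2/3})$ cell probes per token are necessary at error $N^{-c}$ with $c>1$.

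## 1 Introduction

During generation, a standard attention head reads its whole cache at every token. Tzamos et al. (2026) showed that heads of dimension two avoid this cost while still supporting universal computation. They give two algorithms. For hardmax, a convex hull serves each token in $O(\log N)$ amortized time. For softmax, a range tree of Taylor moments uses $O(\log^4N)$ amortized operations per insertion and $O(\log^5N)$ per query, whatever the magnitudes of the keys and queries. We ask how much of the gap between these two algorithms is necessary.

Our main result is that **online 2D softmax attention costs $(\log N)^{2\pm o(1)}$ per token**. Throughout, the error is $N^{-c}$ for a constant $c>0$, and inputs are floating-point numbers with $O(\log N)$-bit mantissas and exponents.

**Result 1: A log-squared algorithm.** We give a deterministic algorithm with amortized time $(\log N)^{2+o(1)}$ per token (§2). The bound counts operations on $O(\log N)$-bit words, so it includes the cost of numerical precision. If the keys are fixed in advance, the time drops to $(\log N)^{1+o(1)}$ per key and per query.

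**Result 2: A nearly matching lower bound.** We prove that $\Omega((\log N/\log\log N)^2)$ amortized time per token is necessary, with no complexity assumption (§3). Tzamos et al. reduce attention to rectangular range searching. We show that, with coordinates of exponentially large range, there is also a reduction in the opposite direction. Our bound covers the word RAM. It also covers real-arithmetic algorithms that, like theirs, apply $\exp$ and $\log$ only to quantities independent of the values. Thus softmax is provably more expensive than hardmax in the plane.

**Result 3: Bounded norms are cheaper, but not free.** If all coordinates are $O(\sqrt{\log N})$ in absolute value, amortized time $(\log N)^{1+o(1)}$ suffices (§4). For $c>1$, even keys and queries in the unit square require $\Omega((\log N/\log\log N)^{2/3})$ cell probes per token.

The next three sections state these results and outline the arguments. The appendices contain the full proofs.

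## 2 Faster 2D Attention

A head receives $N$ tokens, with $N$ known in advance. Token $i$ has a key $k_i\in\mathbb R^2$, a query $q_i\in\mathbb R^2$ and a value $v_i\in[-1,1]$. Before the next token arrives, the head must output $\hat A_i$ with $|\hat A_i-A_i|\le\varepsilon=N^{-c}$, where

$$A_i=Y_i/Z_i,\qquad Y_i=\sum_{j\le i}v_je^{\langle q_i,k_j\rangle},\qquad Z_i=\sum_{j\le i}e^{\langle q_i,k_j\rangle}.$$

A constant number of value coordinates can be handled separately. Every input number is a *float*: an integer mantissa times a power of two, where mantissa and exponent have $O(\log N)$ bits each. The word RAM has $\Theta(\log N)$-bit words and the usual arithmetic, Boolean and shift instructions.

**Theorem 2.1** (Log-squared online attention; proof: Appendix A)**.** *For every constant $c>0$, a deterministic word-RAM algorithm computes online 2D attention on floats to error $N^{-c}$ in amortized time $(\log N)^{2+o(1)}$ per token, using $N(\log N)^{1+o(1)}$ words. A fixed set of $N$ keys and values can be preprocessed in time $N(\log N)^{1+o(1)}$ so that each query takes time $(\log N)^{1+o(1)}$.*

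Table 1: Amortized cost per token of online 2D attention at inverse-polynomial error.

| | Cost | Norms | Model |
|---|---|---|---|
| Tzamos et al. (2026) | $O(\log^5N)$ | arbitrary | real arithmetic |
| **Theorem 2.1** | $(\log N)^{2+o(1)}$ | arbitrary floats | word RAM |
| **Theorem 3.2** | $\Omega((\log N/\log\log N)^2)$ | arbitrary floats | Definition 3.1 |
| **Theorem 4.1(a)** | $(\log N)^{1+o(1)}$ | bounded | word RAM |
| **Theorem 4.1(b)**, $c>1$ | $\Omega((\log N/\log\log N)^{2/3})$ | bounded | cell probe |

Write $L=\lceil\log_2N\rceil$ and $\widehat O(f)=f\cdot L^{o(1)}$. A query of Tzamos et al. visits $O(L)$ static blocks, takes $O(L^2)$ canonical subsets from each, and reads $O(L^2)$ moments from each subset. We keep their blocks and their measurement of depth below the convex hull, together with the localized Taylor expansion of Gupta et al. (2026). We must then answer a query on a block in time $\widehat O(L)$, which is too little to read one set of moments. We must also build the block in time $\widehat O(L)$ per key, which pays for only about one set of moments per $L$ keys.

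*Proof sketch.* We make each set of moments cheap to use, and then show that few sets are needed.

**Evaluating without reading.** Following Kedlaya and Umans (2011), we turn a Taylor polynomial into tables modulo small primes, from which it is evaluated in time $\widehat O(L)$. The tables for different primes are built simultaneously in the bit positions of a word, in total time $\widehat O(L^2)$.

**Few bivariate summaries.** We sort the keys horizontally and place them in a tree of height $O(\log L)$. For each run of consecutive siblings, we summarize the keys whose depth is at most about the distance between the hull and its chord over that run. Separate trees summarize keys of similar logarithmic depth. Altogether, $n$ keys need $\widehat O(n/L)$ summaries.

**Flat pieces of the hull.** Any relevant key that these summaries miss is, at the resolution of the query, on a line or at a single point. Keys on a line need only $O(L)$ moments, and keys at a point need one. For them we can afford to store each key in $\widehat O(L)$ lists.

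**Online operation.** The logarithmic method of Bentley and Saxe (1980) multiplies both costs by $O(L)$. □

## 3 A Lower Bound for 2D Attention

A cell-probe bound alone would not constrain an algorithm that stores real numbers. We therefore use a model that includes both kinds of memory.

**Definition 3.1** (Algebraic probe algorithm)**.** The memory has $N^{O(1)}$ cells, each holding a real number. Each token is processed by a finite tree, which may depend arbitrarily on random coins and on all keys and queries seen so far, including the current ones. An internal node does one of the following:

1. **Load** a constant, the current value, or a specified cell into a register.
2. **Compute** the sum, difference, product or quotient of two registers.
3. **Store** a register in a specified cell.
4. **Branch** on the position of a register relative to a list of $N^{O(1)}$ constants.

A leaf outputs a register. Registers are erased between tokens. The cost is the number of nodes visited.

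A cell-probe algorithm with $O(\log N)$-bit words fits this model with constant overhead, since it can branch on each word it reads. So does the algorithm of Tzamos et al., since all computation on keys and queries is free.

**Theorem 3.2** (Log-squared lower bound; proof: Appendix B)**.** *Fix $c>0$. Suppose that, on every sequence of $N$ float tokens, each output of an algebraic probe algorithm has error at most $N^{-c}$ with probability at least $2/3$. Then its expected total cost on some such sequence is*
$$\Omega\big(N(\log N/\log\log N)^2\big).$$
*The nonzero key and query coordinates of this sequence are signed powers of two, with exponents of absolute value $O(N\log N)$.*

*Proof sketch.* For a large $\Gamma$, the key $-(\Gamma^{2a},\Gamma^{2b})$ and the query $(\Gamma^{-2x-1},\Gamma^{-2y-1})$ have exponentiated score almost $1$ if $a\le x$ and $b\le y$, and almost $0$ otherwise. One head therefore maintains weighted dominance sums.

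We issue updates on $\Theta(L/\log L)$ time scales and show that a typical query reads $\Omega(L/\log L)$ cells from each of the larger scales. Otherwise a small set of cells would determine too many independent answers. This is the strategy of Larsen (2012). A real cell has no bit length, so we bound the information in the small set by counting sign patterns of polynomials. □

**Remark 3.3** (Separations)**.** The hardmax cache of Tzamos et al. (2026, Proposition A.1) has amortized cost $O(\log N)$. Theorem 3.2 thus separates softmax from hardmax by a factor $(\log N)^{1-o(1)}$. With Theorem 2.1, it gives the same separation between online attention and attention to fixed keys. Padding with zeros extends the lower bound to every larger head dimension.

## 4 Bounded Keys and Queries

The instance in Theorem 3.2 uses a very large range of magnitudes. We next show that the bound fails for bounded norms, although a power of $\log N$ remains necessary.

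**Theorem 4.1** (Bounded norms; proof: Appendix C)**.**

*(a) Fix $c>0$. If the inputs are floats and all key and query coordinates are $O(\sqrt{\log N})$ in absolute value, a deterministic word-RAM algorithm achieves error $N^{-c}$ in amortized time $(\log N)^{1+o(1)}$ per token.*

*(b) Fix $c>1$. Any cell-probe algorithm with $O(\log N)$-bit words, each of whose outputs has error at most $N^{-c}$ with probability at least $2/3$, makes $\Omega(N(\log N/\log\log N)^{2/3})$ expected probes on some sequence. This holds even for keys and queries in $[0,1]^2$ with $O(\log N)$ fractional bits.*

*Proof sketch.* For (a), we keep one set of moments and rebuild its table every $L$ tokens. For (b), we encode a polynomial with $m^2$ random coefficients in recent tokens. If queries make $t$ probes, then some $O(t)$ recently written cells answer an $L^{-O(t)}$ fraction of all queries. Interpolation recovers every coefficient from those answers when $mt\log L$ is a small fraction of $L$. This forces $t=\Omega(m^2)$ for $m$ near $(L/\log L)^{1/3}$. □

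## 5 Related Work

**Algorithms for attention.** Alman and Song (2023) use polynomial approximation for bounded entries, and Gupta et al. (2026) localize it to handle large entries in fixed dimension. Tzamos et al. (2026) give the online planar algorithm that we start from. Huang and Chen (2026) give a deterministic planar structure for fixed keys, with bit complexity polylogarithmic in the length and the magnitudes. They also give faster batch algorithms in higher fixed dimensions. Our concern is the optimal exponent of the logarithm.

**Lower bounds for attention.** The time lower bounds of Alman and Song and of Gupta et al. are conditional and need growing dimension. Chen et al. (2026) and Liberty et al. (2026) prove unconditional bounds on space. We know of no earlier unconditional superlogarithmic bound on the time per token in constant dimension.

**Dynamic data structures.** Larsen (2012) combined the chronogram method (Fredman and Saks, 1989) with cell sampling (Panigrahy et al., 2010) to prove an $\Omega((\log n/\log\log n)^2)$ cell-probe bound for weighted dominance sums. Weinstein and Yu (2016) obtained an amortized, randomized version. The hardness of that problem for word memory is theirs. We add the reduction to attention and a self-contained proof for real memory. The proof uses the correspondence between rectangles and butterfly graphs of Pătraşcu (2011). Ben-Amram and Galil (2002) earlier extended chronogram bounds to algebraic RAMs. Theorem 4.1(b) is a numerical relative of cell-probe bounds for polynomial evaluation (Miltersen, 1995).

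**Algorithmic tools.** Lemma A.2 is a word-parallel form of the data structure of Kedlaya and Umans (2011); Ghosh et al. (2023) study numerical multipoint evaluation. Translating moments between regions comes from the fast multipole method (Greengard and Rokhlin, 1987). Trees of large fan-out for interval sums go back to Yao (1982).

## 6 Limitations

Our bounds for arbitrary norms differ by a factor $(\log N)^{o(1)}$, and the algorithm is not intended to be practical. The log-squared lower bound needs inverse-polynomial error and exponentially large coordinates. It does not apply to the compiled transformers of Tzamos et al., whose activations are polynomially bounded. For polynomially bounded coordinates and $c>1$, our results place the optimal word-RAM exponent between $2/3$ and $2$. Definition 3.1 does not allow exact transcendental operations on real quantities that depend on the values.

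## A Proof of Theorem 2.1: The Algorithm

**Notation.** In all appendices $N$ is sufficiently large. Let $W$ be the least power of two that is at least $(c+3)L$. An error is *negligible* if it is $O(NW2^{-W})$. Numerical work uses fixed point with $\lceil L\log^2L\rceil$ fractional bits. Arithmetic on $\widehat O(L)$-bit numbers takes time $\widehat O(1)$. Tables that depend only on $N$ and $c$ are built once, in time $N^{1/2+o(1)}$.

**Computing with floats.** In time $\widehat O(1)$ we can find the sign, and $\widehat O(L)$ leading bits, of a fixed polynomial in $O(1)$ floats. Expand it into monomials and add them exactly in decreasing order of exponent. Restart whenever the partial sum is zero. Stop when it is nonzero and the next exponent is lower by more than the desired precision plus $O(L)$. The same therefore holds for fixed rational expressions, and $O(1)$ further sign tests give $\lceil\log_2\cdot\rceil$ exactly. Every geometric quantity below is such an expression once the relevant hull vertices are known.

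For $z\le O(L)$, we can also compute $e^z$ to any prescribed error $2^{-O(L)}$ in time $\widehat O(1)$. Return zero if $z$ is sufficiently negative. Otherwise round $z$ to $O(L)$ bits, cut it into $O(1)$ pieces of at most $L/2$ bits, and multiply their tabulated exponentials.

### A.1 Moments and Tables

For $d\in\{1,2\}$, the *moments* of points $\phi_j\in[-1,1]^d$ with weights $v_j\in[-1,1]$ are $\mu_\alpha=\sum_jv_j\phi_j^\alpha$ for $|\alpha|\le p$. Take $p$ to be a large constant multiple of $W$, so that $e^{6W}\sum_{i>p}(12W)^i/i!\le2^{-W}$. For at most $N$ points and $|\theta_0|,\|\theta\|_\infty\le6W$, Taylor expansion gives, with negligible error,

$$\sum_jv_je^{\theta_0+\langle\theta,\phi_j\rangle}\approx e^{\theta_0}\sum_{|\alpha|\le p}\mu_\alpha\frac{\theta^\alpha}{\alpha!}.\tag{1}$$

**Lemma A.1** (Moment operations)**.** *(a) The moments of at most $L$ points can be computed in time $\widehat O(L^d)$.*

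*(b) Given the moments of at most $N$ planar points, those of their images under $(u,z)\mapsto(\gamma_1u+\gamma_2,\ z+\gamma_3u+\gamma_4)$, with all $|\gamma_i|\le1$, can be computed in time $\widehat O(L^2)$.*

*Both operations amplify input and rounding errors by at most $2^{O(L\log L)}$.*

*Proof.* Polynomials of degree $m$ over any ring can be multiplied with $O(m\log m\log\log m)$ ring operations (Cantor and Kaltofen, 1991). Working modulo a large power of two, we multiply fixed-point polynomials exactly and then round.

For (a) with $d=1$, the moments are the coefficients of $\sum_jv_j/(1-\phi_jX)$. Add these fractions in a balanced tree, and expand the result modulo $X^{p+1}$ by Newton inversion of the denominator. This takes time $\widehat O(L)$ and has multiplicative depth $O(\log L)$. The coefficients of the inverse are dominated by those of $(1-X)^{-L}$. Hence every exact intermediate polynomial has $\ell_1$ norm $2^{O(L)}$, which gives the error bound. For $d=2$, apply this to the points $u_j$ with weights $v_jz_j^b$, for each $b\le p$.

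For (b), the shear $z\mapsto z+\gamma u$ gives
$$\frac{\mu'_{a,b}}{b!}=\sum_{i\le b}\frac{\gamma^i}{i!}\cdot\frac{\mu_{a+i,b-i}}{(b-i)!}.$$
This is one convolution for each value of $a+b$. Translating either coordinate likewise takes $p+1$ convolutions, and scaling is diagonal. All factors are at most $2^{O(L\log L)}$. □

Each stored moment will pass through each operation at most once. Otherwise it undergoes only $N^{O(1)}$ additions and multiplications by factors at most one. Its error is thus $2^{-\omega(L)}$, which does not affect (1).

**Lemma A.2** (Tabulation)**.** *A bivariate polynomial of degree $p=O(L)$ with coefficients of absolute value $2^{O(L)}$ can be preprocessed in time $\widehat O(L^2)$ so that it can be evaluated at any point of $[-1,1]^2$, to a prescribed error $2^{-O(L)}$, in time $\widehat O(L)$.*

*Proof.* Put $r=\lceil\sqrt{\log L}\rceil$ and $D=\lceil(p+1)^{1/r}\rceil$. Then $D=L^{o(1)}$ and $D^{2r}\le4^r(p+1)^2=\widehat O(L^2)$. Write exponents in base $D$, and treat the $D^i$-th powers of the two arguments, for $i<r$, as $2r$ separate variables. Each has degree less than $D$. Round the coefficients and these variables to $O(L)$ fractional bits, and clear denominators. It remains to evaluate an integer polynomial $F$ at an integer vector $\xi$, where the coefficients, $\xi$ and $F(\xi)$ have $\widehat O(L)$ bits.

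The product of the primes up to $x$ is $2^{\Theta(x)}$. So $F(\xi)$ is determined by its residues modulo the primes $\pi\le\widehat O(L)$. For each $\pi$, let $F_\pi\equiv F\pmod\pi$ have nonnegative coefficients of magnitude $\widehat O(L)$. The integer $F_\pi(\xi\bmod\pi)$ has $O(rD\log L)$ bits, and is in turn determined by its residues modulo the primes $\rho\le O(rD\log L)$.

For every pair $(\pi,\rho)$ we tabulate $F_\pi\bmod\rho$ on all of $\mathbb Z_\rho^{2r}$. An evaluation makes one lookup per pair and applies Chinese remaindering twice, with precomputed coefficients. This takes time $\widehat O(L)$.

Each table has at most $D^{2r}\,O(r\log L)^{2r}=\widehat O(L^2)$ entries, and there are $\widehat O(1)$ primes $\rho$. Substituting for one variable at a time computes all tables of one $F_\pi$ by a Boolean circuit with $\widehat O(L^2)$ gates. This circuit does not depend on $\pi$. Assign one bit position to each $\pi$, and run the circuit for all $\pi$ at once. A gate costs $\widehat O(1)$ word operations. We leave the tables in this layout, from which an entry is read in time $O(\log L)$.

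To supply the circuit's inputs, cut each coefficient of $F$ into $\widehat O(1)$ pieces of at most $L/2$ bits. A global table, indexed by sign, position and piece, returns the residues of that piece modulo all $\pi$ in the required layout. Adding them, again for all $\pi$ at once, defines the coefficients of $F_\pi$. This takes time $\widehat O(1)$ per coefficient of $F$. □

Consequently (1) can be evaluated in time $\widehat O(L)$. For $d=1$ we use Horner's rule. For $d=2$ we first tabulate it as a polynomial in $\theta/(6W)$.

### A.2 Depth, Sag and Frames

Fix $n\le N$ keys $k=(x_k,y_k)$, sorted by $x_k$ with ties broken arbitrarily. Let $h$ be their upper hull, a concave function. Put $\operatorname{lev}t=\lceil\log_2t\rceil$ and $\operatorname{lev}0=-\infty$. The *depth* of $k$ is $h(x_k)-y_k$, and its *level* $\ell(k)$ is $\operatorname{lev}$ of its depth.

The *span* of a nonempty set $I$ of keys is the smallest interval containing their $x$-coordinates, and $\operatorname{width}(I)$ is its length. Let $h_I$ be the linear function that agrees with $h$ at both ends of the span, taken constant if the width is zero. Let $\operatorname{sag}(I)$ be the maximum of $h-h_I$ on the span. Sag is monotone under inclusion, and binary search on the hull finds it in time $\widehat O(L)$.

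For $H>0$ with $H\ge\operatorname{sag}(I)$, the *frame* $(I,H)$ assigns coordinates

$$u=\frac{x-x_0}{\operatorname{width}(I)},\qquad z=\frac{y-h_I(x)}{H},$$

where $x_0$ is the left end of the span and $u=0$ if the width is zero. Keys of $I$ with depth at most $H$ are mapped into $[-1,1]^2$. If $J\subseteq I$, then $0\le h_J-h_I\le H$ on the span of $J$. So the change from frame $(J,H)$ to frame $(I,H)$ has the form in Lemma A.1(b).

Consider a query with $q_y>0$. Reflecting or exchanging the axes handles all other nonzero queries, and $q=0$ needs only the sum of the values. Let $m_q=\max_k\langle q,k\rangle$, and define

$$s(k)=\langle q,k\rangle-m_q,\quad G(x)=m_q-q_xx-q_yh(x),\quad G_I(x)=m_q-q_xx-q_yh_I(x).$$

The function $G$ is convex and nonnegative, and $G_I$ is its chord over the span of $I$. On that span,

$$0\le G_I-G\le q_y\operatorname{sag}(I)\le\max G,\qquad s(k)=-G_I(x_k)+q_y\big(y_k-h_I(x_k)\big).\tag{2}$$

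Call $I$ *close* if $G\le3W$ on its span. Put $b=\operatorname{lev}(W/q_y)$, so that $W\le q_y2^b<2W$. The number $-s(k)$ is the sum of the nonnegative terms $G(x_k)$ and $q_y(h(x_k)-y_k)$. Hence

$$s(k)\ge-W\quad\Longrightarrow\quad G(x_k)\le W\ \text{ and }\ \ell(k)\le b.\tag{3}$$

This is the rectangle of Tzamos et al. For a set $\beta$ of levels, write
$$\Sigma(I,\beta)=\sum_{k\in I,\ \ell(k)\in\beta}v_ke^{s(k)}.$$
To *compute* such a sum means to do so as a sum of $\widehat O(L)$ terms, each with negligible error.

### A.3 Run Trees

The *run tree* of a set $S$ of keys has $S$ at its root. A node with at most $L$ keys is a leaf. A node with $m>L$ keys is split into $\sigma=\lceil(m/L)^{1/3}\rceil\ge2$ consecutive children, whose sizes differ by at most one. A *run* is a union of one or more consecutive children of a node.

A child of size $m'$ has $m'/L\le2(m/L)^{2/3}$, so the height is $O(\log L)$. Since also $m'\le2m/\sigma$, the sum of $\lceil\log_2\sigma\rceil$ along any root-to-leaf path is $O(L)$. Every set of consecutive keys of $S$ is a disjoint union of $O(\log L)$ runs and $O(L)$ single keys.

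**Lemma A.3** (Run tables)**.** *Let $H_0\ge0$ be zero or a power of two, and put $H(I)=\max(H_0,2^{\operatorname{lev}\operatorname{sag}(I)})$. After preprocessing $S$ in time $\widehat O(|S|L)$, the following holds. Given a query with $q_yH_0\le2W$ and a close run $I$ with $H(I)>0$, we can evaluate the sum of $v_ke^{s(k)}$ over the keys of $I$ of depth at most $H(I)$, with negligible error, in time $\widehat O(L)$.*

*Proof.* For each such run, we tabulate the moments of these keys in the frame $(I,H(I))$. By (2), $q_yH(I)\le6W$, and $s(k)$ is an affine function of the frame coordinates with coefficients at most $6W$ in absolute value. So (1) applies.

To build the tables, consider a node with $m$ keys and a child $J$. At most $\sigma^2$ runs contain $J$. Process their positive heights $H$ in increasing order, maintaining the moments in frame $(J,H)$ of the keys of $J$ with depth at most $H$. Raising $H$ to $H'$ multiplies $\mu_{a,i}$ by $(H/H')^i$. The newly admitted keys are then added in batches of at most $L$. By Lemma A.1(a), this costs $\widehat O(L^2)(|J|/L+\sigma^2)$.

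Each run then needs at most $\sigma$ changes of frame and one tabulation. The node costs $\widehat O(L^2)(m/L+\sigma^3)=\widehat O(mL)$, because $\sigma^3\le8m/L$. Sum over the $O(\log L)$ layers of the tree. □

A *short dyadic interval* is a set of integers $[j2^i,(j+1)2^i)$ with $1\le2^i\le W$. Every integer lies in $O(\log L)$ of them. Every interval of at most $W$ integers is a disjoint union of $O(\log L)$ of them.

**Lemma A.4** (Nearby levels)**.** *After preprocessing in time $\widehat O(nL)$, we can compute $\Sigma(I,(b',b])$ in time $\widehat O(L)$ for any close set $I$ of consecutive keys and any integer $b'\in[b-W,b]$.*

*Proof.* For each short dyadic interval $\beta$ that contains a key's level, apply Lemma A.3 to $S_\beta=\{k:\ell(k)\in\beta\}$ with $H_0=2^{\max\beta}$. The table of a run then covers all of its keys. These sets have total size $O(n\log L)$.

At query time, split $(b',b]$ into short dyadic intervals $\beta$. Each has $q_yH_0\le q_y2^b<2W$. Locate $I\cap S_\beta$ by binary search and split it into runs and single keys. The runs are close, and the single keys are evaluated directly. □

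### A.4 Prefixes of a Run

Apply Lemma A.3 to the set of all keys, with $H_0=0$. In this run tree, insert a balanced binary tree between each node and its children. The resulting binary tree $\mathcal T$ has depth $O(L)$. Each internal node $\nu$ of $\mathcal T$ is a run $J_1\cup\dots\cup J_t$ with $t\ge2$, where we regard a node of the run tree as the run of all its children. Put $P_j=J_1\cup\dots\cup J_j$.

**Lemma A.5** (Prefix sums)**.** *After preprocessing in time $\widehat O(nL)$, the following holds. Given $\nu$ and $j\ge1$ such that $G\le W$ on the span of $P_j$, we can find some $j'\ge j$ and compute $\Sigma(P_{j'},[-\infty,b])$ in time $\widehat O(L)$. The mirror statement holds for suffixes.*

*Proof.* Put $a_i=\operatorname{lev}\operatorname{width}(P_i)$ and $f_i=\operatorname{lev}\operatorname{sag}(P_i)$. Both are nondecreasing in $i$. Let $x_0$ be the left end of the span of $\nu$.

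*Preprocessing.* At $\nu$, give each key $k\in J_i$ the label
$$\big(a_i,\ \max(f_i,\ell(k))\big).$$
For each short dyadic interval $\alpha$, list the keys of $\nu$ with first label in $\alpha$, sorted by second label. Empty lists are omitted. For each prefix of a list whose length is a positive multiple of $L$, store the univariate moments of $(x_k-x_0)2^{-\max\alpha}\in[0,1]$.

Over all $\nu$, the lists have total length $O(nL\log L)$. Sorting $m$ words takes deterministic time $O(m\log\log m)$ (Han, 2004), and Lemma A.1(a) costs $\widehat O(1)$ per list entry. The total is $\widehat O(nL)$.

We also insert all keys, by increasing level, into one persistent segment tree of value sums (Driscoll et al., 1989). It is built in time $\widehat O(nL)$. In time $\widehat O(L)$ it returns the total value of the keys that lie in a given consecutive range and have level at most a given threshold.

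*Curved case: $f_j>b-W$.* Take $j'=j$. By (2), $f_j\le b$. Lemma A.3 gives $\Sigma(P_j,[-\infty,f_j])$, and Lemma A.4 gives $\Sigma(P_j,(f_j,b])$.

*Flat case: $f_j\le b-W$.* Let $j'$ be the largest index with $a_{j'}=a_j$ and $f_{j'}\le b-W$, and put $I=P_{j'}$. Then $q_y\operatorname{sag}(I)\le2W2^{-W}\le1$. By (2), the linear function $G_I$ lies in $[0,W+1]$ on the span of $P_j$. The span of $I$ has the same left end and is at most twice as long. So $G\le G_I\le2W+2$ on it, and $I$ is close. Lemma A.4 gives $\Sigma(I,(b-W,b])$.

It remains to sum over the keys of $I$ with level at most $b-W$. These are exactly the keys of $\nu$ whose label is coordinatewise at most $(a_j,b-W)$. Each has $|y_k-h_I(x_k)|\le2^{b-W}$. If $a_j$ is finite, (2) gives

$$s(k)=-G(x_0)+\theta\,(x_k-x_0)2^{-a_j}\pm2W2^{-W}$$

for a single $\theta$. We have $|\theta|\le6W$, because $G_I$ varies by at most $3W$ over a span longer than $2^{a_j-1}$. We divide the keys by their first label.

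- If the first label is at most $a_j-W$, then $s(k)=-G(x_0)\pm8W2^{-W}$. These are the keys of level at most $b-W$ in some prefix $P_i$. We obtain their total value from the persistent tree and multiply it by $e^{-G(x_0)}$. If $a_j=-\infty$, all remaining keys have $x_k=x_0$ and are handled this way.
- The other first labels lie in $(a_j-W,a_j]$, which we split into short dyadic intervals $\alpha$. In each list, the required keys form a prefix. We evaluate its longest stored prefix by (1), with coefficient $\theta2^{\max\alpha-a_j}$. Fewer than $L$ keys remain, and we evaluate them directly.

All steps take time $\widehat O(L)$. □

### A.5 Static and Online Queries

*Proof of Theorem 2.1.* The structures above take time and space $\widehat O(nL)$. Given a query, find a maximizing key on the hull. By convexity, the keys with $G(x_k)\le W$ form a consecutive set $I^*$ around it, which we find by binary search. Let $\nu$ be the lowest node of $\mathcal T$ containing $I^*$. If $\nu$ is a leaf, evaluate its keys directly.

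Otherwise $I^*$ is a suffix of the left child of $\nu$ together with a prefix of the right child. The two are symmetric. For the prefix, start at the right child and proceed as follows.

1. At a leaf, evaluate its keys directly and stop.
2. At an internal node $J_1\cup\dots\cup J_t$, let $j\ge0$ be largest with $P_j\subseteq I^*$. If $j\ge1$, apply Lemma A.5. If $j=0$, put $j'=0$.
3. If $j'>j$ or $j=t$, the prefix has been covered, so stop. Otherwise continue at $J_{j+1}$.

Each repetition descends one layer of the run tree, so the total time is $\widehat O(L)$. No key is counted twice. By (3), every key with $s(k)\ge-W$ is counted, and the omitted keys contribute at most $Ne^{-W}$. We obtain $\sum_kv_ke^{s(k)}$. A second copy with all values equal to one gives $\sum_ke^{s(k)}$.

For the online problem, maintain blocks whose sizes are the powers of two in the binary expansion of the current length. Rebuild equal-sized blocks into one as in a binary counter. A key takes part in $O(L)$ builds and a query visits $O(L)$ blocks, so the amortized time is $\widehat O(L^2)$.

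Let $m^*$ be the largest of the blocks' maxima $m_q$. Multiply each block's two sums by $e^{m_q-m^*}\le1$ and add them. Each total has error at most $\widehat O(L^2)\,NW2^{-W}\le\varepsilon/10$. The exact denominator is at least one and bounds the absolute value of the exact numerator. Hence the rounded ratio has error at most $\varepsilon$. A single block gives the statement for fixed keys. □

## B Proof of Theorem 3.2: The Lower Bound

**Notation.** We may assume $c\le1$. Let $B$ be the least power of four that is at least $L^{20}$. Let $r$ be the largest integer with $B^{r+1}\le N^{c/10}$, so that $r=\Theta(L/\log L)$. Put
$$n=B^r,\qquad U=n^3,\qquad T_i=L^2B^{i+1}.$$

The *grid* is $\{0,\dots,n-1\}^2$, with each coordinate written as $r$ digits in base $B$. For $1\le j\le i\le r$, an *$(i,j)$-box* is obtained by fixing the first $j$ digits of $x$ and the first $i-j+1$ digits of $y$. For each $(i,j)$ there are $B^{i+1}$ such boxes. They are rectangles and partition the grid.

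### B.1 The Hard Sequence

An *$i$-burst* adds an independent uniform weight from $\{0,\dots,U-1\}$ to each $(i,j)$-box, for all $j\le i$. A *phase* starts with all weights zero and has rounds $\tau=0,\dots,T_r-1$. Round $\tau$ first performs an $i$-burst for every $i$ such that $T_i$ divides $\tau$, in decreasing order of $i$. It then picks a uniform grid point and asks for the total weight of the boxes containing it.

**Lemma B.1** (Attention computes box sums)**.** *A sequence of $\lfloor N/(2T_r)\rfloor$ phases can be encoded by $N$ tokens of the form in Theorem 3.2, with keys and queries independent of the weights. Each box sum is recovered exactly, at additional cost $O(1)$, from one attention output with error at most $N^{-c}$.*

*Proof.* By inclusion–exclusion, adding $\omega$ to a rectangle amounts to placing weights $\pm\omega$ at four corners $(a,b)\in\{0,\dots,n\}^2$. The answer at $(x,y)$ is then the total weight of the corners with $a\le x$ and $b\le y$.

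Put $\Gamma=2^{3L}$. In phase number $\varphi$, let $o=\varphi(n+1)$ and use
$$k(a,b)=-\big(\Gamma^{2(a-o)},\Gamma^{2(b-o)}\big),\qquad q(x,y)=\big(\Gamma^{2(o-x)-1},\Gamma^{2(o-y)-1}\big).$$
A corner becomes a token with key $k(a,b)$, value $\pm\omega/U$ and query zero. A question becomes a token with key $k(0,0)$, value zero and query $q(x,y)$. A phase has at most $T_r(1+\sum_{i\le r}4i/L^2)\le2T_r$ tokens. We pad the end of the sequence with zero tokens.

Within a phase, the score is $-\Gamma^{2(a-x)-1}-\Gamma^{2(b-y)-1}$. It lies in $[-2/\Gamma,0]$ if $a\le x$ and $b\le y$, and is at most $-\Gamma$ otherwise. A key from an earlier phase acts as a corner with $a>n$, so its score is also at most $-\Gamma$.

Therefore $Z\le2T_r+1$, and $UY$ is within $2UN/\Gamma=o(1)$ of the integer answer. Also
$$|UZ\hat A-UY|\le U(2T_r+1)N^{-c}\le3L^2N^{-3c/5}=o(1).$$
The number $Z$ depends only on keys and queries, so it is available as a constant. Multiply $\hat A$ by $UZ$ and round with one branch. □

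### B.2 Cell Sampling on a Butterfly

**Lemma B.2** (Few cells serve many boxes)**.** *Let $1\le i\le r$. Suppose that at least half of the grid points $g$ are assigned a set $C_g$ of at most $i/20$ elements from a universe of size $B^{i+2}$. Then there are a set $C$ with $|C|\le iB^i/20$, an index $j$, and $B^{i+1/2}$ assigned points $g$ in distinct $(i,j)$-boxes, all with $C_g\subseteq C$.*

*Proof.* Form a graph with layers $0,\dots,i$. A vertex of layer $j$ specifies the first $j$ digits of $x$ and the first $i-j$ digits of $y$. Each $(i,j)$-box is an edge joining the vertices of layers $j-1$ and $j$ consistent with it. A path through all layers specifies the first $i$ digits of both coordinates. Its edges are the boxes that contain any point with those digits.

The edges between consecutive layers form disjoint copies of $K_{B,B}$. Choose an independent uniform perfect matching in each copy. This gives $B^i$ disjoint paths, with $M=iB^i$ edges in total. Complete each path to a grid point with uniform remaining digits. A uniformly chosen one of these points is uniform on the grid. Thus, with probability at least $1/3$, at least a quarter of them are assigned.

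For a set $C$, let $E_C$ be the set of edges whose box contains an assigned point $g$ with $C_g\subseteq C$. In the event above, the union $C$ of the assigned sets has size at most $M/20$, and at least $M/4$ matching edges lie in $E_C$.

Suppose the lemma fails. Then $|E_C|\le iB^{i+1/2}=M\sqrt B$ whenever $|C|\le M/20$. Any given $m$ edges all belong to the matchings with probability at most $(e/B)^m$, because $B(B-1)\cdots(B-a+1)\ge(B/e)^a$ for $a\le B$. Taking $m=\lceil M/4\rceil$, a fixed $E_C$ contains at least $M/4$ matching edges with probability at most
$$\binom{|E_C|}{m}\Big(\frac eB\Big)^m\le\Big(\frac{4e^2}{\sqrt B}\Big)^{M/4}.$$
There are at most $(20eB^2)^{M/20}$ choices of $C$. The union bound is $\big(O(B^{-1/40})\big)^M<1/3$, a contradiction. □

### B.3 Information in Real Cells

We use the following bound (Warren, 1968; Pollack and Roy, 1993): $P$ real polynomials of degree at most $D\ge1$ in $s\ge1$ variables realize at most $(O(PD))^s$ sign vectors in $\{-,0,+\}^P$.

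**Lemma B.3** (Counting executions)**.** *Fix $k\le N$ trees as in Definition 3.1, their current values, and the contents of all but $s$ memory cells. Run each tree separately from the same memory. As the $s$ cells range over $\mathbb R^s$, at most $2^{O(sL^4)}$ tuples of leaves are reached with every tree visiting at most $L^3$ nodes.*

*Proof.* The trees have $N^{O(L^3)}$ nodes of depth at most $L^3$. Along the path to a node, all addresses and operations are fixed. Each register there is therefore a fixed quotient of polynomials in the $s$ unknowns, of degree at most $2^{L^3}$. The denominator is nonzero on any valid execution reaching that node.

For each branch and each of its constants, take the numerator and denominator of the register minus the constant. The signs of these $N^{O(L^3)}$ polynomials determine the leaves reached. The quoted bound gives the claim. □

### B.4 Summing over Time Scales

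*Proof of Theorem 3.2.* Include the rounding of Lemma B.1 in the algorithm, so that each leaf of a question's tree determines an integer answer. Suppose the expected total cost on the hard sequence is at most $tN$, where $t=10^{-4}r^2\le L^2$. We derive a contradiction.

**Choosing a scale.** There are at least $N/3$ rounds. Choose one uniformly. Its question has expected cost at most $3t$.

Let $S_i$ be the cost incurred from the start of the latest $i$-burst until just before this question. The rounds split into periods of length $T_i$, each with an $i$-burst in its first round. Bounding $S_i$ by the cost of its period gives
$$\mathbb ES_i\le3tT_i\le3L^4B^{i+1}.$$

For $i\ge2$, *epoch $i$* lasts from the start of the latest $i$-burst to the start of the latest $(i-1)$-burst. Let $X_i$ be the number of cells read by the question whose last write before it was in epoch $i$. The epochs are disjoint, so $\sum_i\mathbb EX_i\le3t$. Fix $i>r/2$ with
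$$\mathbb EX_i\le6t/r\le0.0012\,i.$$

Given the history, call a grid point *good* if asking it now yields the correct answer, costs at most $L^3$, and has $X_i\le i/20$. The random point fails to be good with probability at most $1/3+3/L+0.024\le0.4$. By Markov's inequality, at least half of the points are good with probability at least $1/5$. Hence, with probability at least $1/6$,

$$\text{at least half of the points are good},\qquad S_i\le L^5B^{i+1},\qquad S_{i-1}\le L^5B^i.\tag{4}$$

Let $\omega\in\{0,\dots,U-1\}^m$, with $m=iB^{i+1}$, be the weights of the latest $i$-burst. Fix the round, the coins and the rest of the preceding input so that (4) holds for at least $U^m/6$ vectors $\omega$. The memory before this burst is now fixed. So is the tree used for each possible question, since keys and queries do not depend on $\omega$.

**Describing the weights.** Take any $\omega$ satisfying (4). Assign to each good point the epoch-$i$ cells that it reads. There are at most $S_i\le B^{i+2}$ epoch-$i$ cells. Lemma B.2 gives a set $C$ and $k=B^{i+1/2}\ge L^{10}B^i$ good points in distinct $(i,j)$-boxes, for some $j$.

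Add to $C$ all cells written after epoch $i$, and pad it to a set $C'$ of $s=2L^5B^i$ cells. Any cell outside $C'$ read by one of the $k$ questions still has the content it had before the burst. These questions therefore reach the same leaves if we reset every cell outside $C'$ to that content.

Describe $\omega$ by the following data:

1. The $k$ points and the index $j$, with at most $rn^{2k}$ possibilities.
2. The addresses of $C'$, with $2^{O(sL)}$ possibilities.
3. The $k$ answers, with $2^{O(sL^4)}$ possibilities given items 1 and 2, by Lemma B.3.
4. All coordinates of $\omega$ except those of the $k$ chosen $(i,j)$-boxes, with $U^{m-k}$ possibilities.

Each answer is correct and involves exactly one omitted coordinate, so these data determine $\omega$. Since $sL^4=O(k/L)$,
$$U^m/6\le r\,n^{2k}\,2^{o(k)}\,U^{m-k}.$$
With $U=n^3$, this says $n^k\le6r\,2^{o(k)}$, which is false. The expected total cost is therefore $\Omega(Nr^2)$, and some sequence in the support attains it. □

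## C Proof of Theorem 4.1: Bounded Norms

### C.1 Upper Bound

Scale the keys into $[-1,1]^2$ by a fixed power of two, and scale the queries inversely. Query coordinates are then $O(L)$ in absolute value, and $Z_i\ge e^{-O(L)}$. It suffices to find $Y_i$ and $Z_i$ to a prescribed absolute error $2^{-O(L)}$. The expansion (1) achieves this with $p$ a sufficiently large multiple of $L$.

Keep fewer than $L$ recent keys in a buffer, and keep the moments and tables of all earlier keys. A query evaluates the tables and the buffer in time $\widehat O(L)$. After every $L$ tokens, add the moments of the buffer and rebuild the tables. By Lemmas A.1 and A.2 this takes time $\widehat O(L^2)$, or $\widehat O(L)$ per token. □

### C.2 Lower Bound

Let $m$ be the largest power of two that is at most $(L/\log L)^{1/3}$. Put $t=\kappa m^2$, where $\kappa>0$ is a sufficiently small constant depending on $c$ and the word size. Let $U$ be the largest power of two that is at most $N^{(c-1)/3}$, and let $Q$ be the least power of two that is at least $4mL^{150t}$. Then

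$$\log Q=o(L),\qquad(4Qm)^{2m}=2^{O(\kappa L)+o(L)}\le N^{(c-1)/3}.\tag{5}$$

**The sequence.** A phase begins with $m^2$ tokens with keys $(a,b)/m$, for $0\le a,b<m$, and query zero. Their values are $\omega_{ab}/U$, with each $\omega_{ab}$ independent and uniform in $\{0,\dots,U-1\}$. Then come $m^2$ *question tokens*, with key and value zero and independent uniform queries in $\{0,1/Q,\dots,1-1/Q\}^2$. Repeat independent phases as often as possible, and pad to length $N$.

Suppose the expected number of probes is at most $tN$, and choose a uniform question token. It makes at most $3t$ probes in expectation, and its phase makes at most $3tm^2=o(L^2)$. Call a query *good* if it is answered within the allowed error using at most $50t$ probes. The random query fails to be good with probability at most $1/3+3/50<0.4$.

As in Appendix B.4, we can fix the token, the coins and all preceding input except the current phase's $\omega$ so that the following holds for at least $U^{m^2}/6$ vectors $\omega$. At least half of the queries are good, and at most $L^2$ cells have been written so far in this phase.

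**A short description.** Take such an $\omega$. The cells written in this phase have at most $L^{150t}$ subsets of size at most $50t$. So for one such subset $C$, at least $Q^2/(2L^{150t})\ge2mQ$ good queries probe no other cell written in this phase. Any $2mQ$ points of a $Q\times Q$ grid include $m$ points in each of $m$ distinct rows. Choose $m^2$ such queries.

Record these queries and the addresses and contents of $C$. There are at most $Q^{2m^2}N^{O(t)}$ possible records. Together with the fixed memory from before the phase, a record determines the outputs on its queries.

**The record determines $\omega$.** Suppose $\omega$ and $\omega'$ have the same record. They have the same denominators $Z\le e^2N$, so at each recorded query their numerators differ by at most $2e^2N^{1-c}$. The integer polynomial
$$F(\xi_1,\xi_2)=\sum_{a,b<m}(\omega_{ab}-\omega'_{ab})\,\xi_1^a\xi_2^b$$
therefore has absolute value at most $2e^2UN^{1-c}\le15N^{-2(c-1)/3}$ at each recorded point $(e^{q_x/m},e^{q_y/m})$.

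The coordinates of these points lie in $[1,3]$, and distinct coordinates differ by at least $1/(Qm)$. By Lagrange interpolation, the coefficients of a univariate polynomial of degree less than $m$ are at most $(4Qm)^m$ times its largest absolute value at $m$ such nodes. Apply this within each row, and then across the rows. By (5), every coefficient of $F$ has absolute value at most $15N^{-(c-1)/3}<1$. Hence $\omega=\omega'$.

It follows that $U^{m^2}/6\le Q^{2m^2}N^{O(t)}$. Since $\log U=\Omega(L)$ and $\log Q=o(L)$, we get $m^2=O(t)$, with a constant independent of $\kappa$. This contradicts $t=\kappa m^2$ for small $\kappa$. The expected number of probes is thus $\Omega(Nm^2)=\Omega(N(\log N/\log\log N)^{2/3})$. □
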